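# Variance-Based Exploration with Near-Linear Sample Complexity under Structured Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured prior lets a reinforcement learning (RL) agent learn about actions it has never tried. Sorg, Singh and Lewis proposed a posterior-variance reward bonus to exploit this, but their guarantee still charges for each state–action pair separately. We quantify the saving when each transition law is an arbitrary known function of $k$ out of $n$ independent hidden variables. For fixed $k$, such a world can have order $n^k$ distinct unknown transitions. We prove that $\tilde O(n)$ episodes suffice to evaluate every policy, provided each transition can be reached by a route that involves boundedly many hidden variables. In deterministic worlds the original variance bonus attains near-linear sample complexity. Posterior sampling, optimistic model selection and all methods with worst-case guarantees can need $\tilde\Omega(n^k)$ episodes, and without the proviso so can every agent. The results rest on a theorem about experimental design: any family of $K$-local experiments can be predicted uniformly from $O(n\log^K n/\epsilon^2)$ samples chosen in advance. This rate is optimal for such designs.

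## 1 Introduction

An RL agent pays for what it learns with reward it could have collected instead. Bayesian RL lowers this price by giving the agent a prior over environments. If the prior couples different parts of the environment, one observation can settle many questions. Planning optimally with such a prior is intractable, so practical agents use approximations.

One approximation plans in the posterior mean MDP and adds a reward bonus for exploration (Kolter and Ng, 2009). Sorg, Singh and Lewis (2010) took the bonus to be a posterior standard deviation, so that evidence gathered anywhere can reduce it. Their agent did well in a world with hidden, independently placed pits. Their theorem, however, bounds the sample complexity by a sum with one term for each state–action pair. It gives no credit for what one pair reveals about another.

Later theory does give such credit, through measures such as the eluder dimension. These measures depend on which environments are possible, and not on how probable they are. They are large whenever the class can hide a single exceptional action. Very simple structure allows this, such as an action that succeeds only if $k$ hidden bits are all set.

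We show that the prior's probabilities remove this obstacle. We consider worlds with $n$ independent hidden variables, where each transition depends on $k$ of them. The dependence can be arbitrary, and the variables need not be identifiable. Under a reachability condition, the sample complexity falls from $\tilde\Omega(n^k)$ in the worst case to $\tilde O(n)$. Our main tool replaces Chebyshev's inequality by a bound in terms of the variance that remains after most of the data has been discarded at random. We use it to analyze the original variance bonus in deterministic worlds. We then show that this bonus beats posterior sampling by a polynomial factor of arbitrarily large degree, even when both are given the correct uniform prior.

## 2 Method

We consider episodic MDPs with horizon $H$, a fixed start state, $S$ states arranged in layers, and at most $A$ actions per state. Rewards $R(s,a)\in[0,1]$ are known; an uncertain reward can be encoded in the next state. The transition law $P_\theta(s'|s,a)$ depends on an unknown $\theta$, drawn once from the prior $b_0$. Policies are deterministic and may depend on the history of the episode.

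We write $\mathrm{Ent}$ for entropy in nats, and define the Hellinger distance by $d^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. It satisfies $\mathrm{TV}\le d$ and $d^2\le \mathrm{KL}$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

### 2.1 Local Priors

Let $\theta=(\theta_1,\dots,\theta_n)$ have independent coordinates under $b_0$. Each value of each coordinate has probability at least $p$, where $0<p\le 1/2$. Thus $\mathcal H=\mathrm{Ent}(\theta)\le n\ln(1/p)$. Each pair $(s,a)$ has a known *scope* of at most $k$ coordinates, which determine $P_\theta(\cdot|s,a)$. For example, there may be $n$ objects of hidden type, and an action may combine any $k$ of them. Scopes overlap, so the induced prior on transitions is strongly correlated.

**Definition 1.** An *experiment* $x$ has a finite outcome set and a law $P_\theta(o|x)$. It is *$K$-local* if, for each outcome $o$, the number $P_\theta(o|x)$ depends only on a set $J(x,o)$ of at most $K$ coordinates. Separate trials are independent given $\theta$.

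Every policy $\pi$ defines a $K$-local experiment $x_\pi$. Run $\pi$ for an episode, and stop recording just before the union of the scopes of the executed pairs would exceed $K$ coordinates. The outcome is the recorded part of the trajectory.

**Definition 2.** The environment has *depth $K$ with coverage $D$* if, for every $\theta$ and every policy $\pi$, there is a random policy $\pi'$ with the following property in the MDP $\theta$. Each pair is recorded by $x_{\pi'}$ with at least $1/D$ times the probability that $\pi$ executes it.

The policy $\pi'$ may depend on $\theta$, so the agent need not know the routes. Policies that earn high reward may involve any number of hidden variables.

Suppose that in every world each reachable pair is recorded with probability at least $q$ by some policy. Then $D=H/q$ works: draw a uniform step of a run of $\pi$, and aim for the pair executed there. In particular, known routes to all states give $K=k$ and $D=H$. In deterministic worlds the definition just says that every reachable pair is recorded by some $x_\pi$, and we call this *depth $K$*.

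Asymptotic notation treats $k$, $K$ and $p$ as constants. A tilde hides polylogarithmic factors.

### 2.2 Mean MDP + Reward Bonus

For a belief $b$, the mean MDP has transitions $P_b=\mathbb E_{\theta\sim b}P_\theta$. Following Sorg et al. (2010), define

$$\sigma_b(s,a)=\Big(\sum_{s'}\mathrm{Var}_{\theta\sim b}\,P_\theta(s'|s,a)\Big)^{1/2}.$$

In each episode, the *variance bonus agent* follows a policy that is optimal in the mean MDP of its current posterior, with reward $R+\beta\sigma_b$.

A direct analysis of this bonus is too weak. A standard entropy argument makes posterior variances of order $n/N$ after $N$ well-chosen samples. Chebyshev's inequality with a union bound over $n^k$ pairs requires variances of order $n^{-k}$. Together they ask for $N\approx n^{k+1}$.

### 2.3 Thinned Variance

Fix $\delta$ and set

$$L=\ln\frac{n}{p\delta},\qquad \rho=\frac1{2L},\qquad \kappa=2\Big(\frac{2eL}{p}\Big)^K.$$

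Consider a fixed list $x_1,x_2,\dots$ of $K$-local experiments, with outcomes $o_1,o_2,\dots$. Put each coordinate in a set $W$, and each time step in a set $W'$, independently with probability $\rho$. Write $\omega=(W,W')$. The *thinned outcome* $\tilde o_t$ equals $o_t$ if $t\in W'$ and $J(x_t,o_t)\subseteq W$. Otherwise it is a blank symbol. For fixed $\omega$, the law of $\tilde o_t$ given $\theta$ depends only on $\theta_W$.

The *thinned variance* of an experiment $x$ after $t$ steps is

$$v_t(x)=\mathbb E\sum_{o:\,J(x,o)\subseteq W}\mathrm{Var}\Big(\sqrt{P_\theta(o|x)}\;\Big|\;\omega,\tilde o_1,\dots,\tilde o_t\Big).$$

The expectation is over $\omega$ and the thinned outcomes. So $v_t(x)$ depends on which experiments were run, but not on their results.

## 3 Sample Complexity

Our analysis shows that any confusion with inverse-polynomial probability under the full data has constant probability under the thinned data. Variance detects confusions of constant probability, so the thinned variance detects all those that matter.

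Fix a list $x_1,\dots,x_t$ with data $z=(o_1,\dots,o_t)$, and a set $J$ of coordinates. For a value $u$ of $\theta_J$, let $Q_u$ be the law of $z$ given $\theta_J=u$. Let $\tilde Q_u$ be the corresponding law of the thinned data for fixed $\omega$. Define the affinities

$$\alpha(u,w)=\sum\sqrt{Q_uQ_w},\qquad \alpha_\omega(u,w)=\sum\sqrt{\tilde Q_u\tilde Q_w}.$$

The next proof adapts the relative-entropy form of Shearer's lemma (Chung et al., 1986; Gavinsky et al., 2015).

**Lemma 1** (Thinning). *For all $J$, $u$ and $w$,*

$$\mathbb E\big[\alpha_\omega(u,w)^2\,\big|\,J\subseteq W\big]\ge\alpha(u,w)^{2\rho}.$$

*Proof.* Assume $\alpha=\alpha(u,w)>0$, and let $\nu=\sqrt{Q_uQ_w}/\alpha$. Then

$$\mathrm{KL}(\nu\|Q_u)+\mathrm{KL}(\nu\|Q_w)=-2\ln\alpha.\tag{1}$$

Extend $Q_u$ to the joint law of $(\theta,z)$ given $\theta_J=u$, and put $\nu_u(\theta,z)=\nu(z)Q_u(\theta|z)$. The divergence between these joint laws is still $\mathrm{KL}(\nu\|Q_u)$. By the chain rule it equals $\sum_{i\notin J}c_i+\sum_{j\le t}c'_j$, where

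$$c_i=\mathbb E_{\nu_u}\mathrm{KL}\big(\nu_u(\theta_i|\theta_{<i})\,\|\,b_0(\theta_i)\big),\qquad c'_j=\mathbb E_{\nu_u}\mathrm{KL}\big(\nu_u(o_j|\theta,o_{<j})\,\|\,P_\theta(\cdot|x_j)\big).$$

Fix $\omega$ with $J\subseteq W$, and apply the chain rule to $(\theta_W,\tilde o_1,\dots,\tilde o_t)$ instead. Under $Q_u$, each $\theta_i$ with $i\notin J$ has its prior law given the earlier coordinates. Also under $Q_u$, the law of $\tilde o_j$ given $(\theta,o_{<j})$ depends only on $\theta_W$. By convexity and data processing, the term for $i\in W\setminus J$ is therefore at most $c_i$, and the term for $j\in W'$ is at most $c'_j$. The other terms vanish.

Given $J\subseteq W$, each $i\notin J$ and each $j$ is kept with probability $\rho$. Let $\tilde\nu$ be the image of $\nu$ under thinning. Discarding $\theta_W$ gives

$$\mathbb E\big[\mathrm{KL}(\tilde\nu\|\tilde Q_u)\,\big|\,J\subseteq W\big]\le\rho\,\mathrm{KL}(\nu\|Q_u).$$

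The same bound holds for $w$, with the same $\tilde\nu$. By Jensen's inequality, $\mathrm{KL}(\tilde\nu\|\tilde Q_u)+\mathrm{KL}(\tilde\nu\|\tilde Q_w)\ge-2\ln\alpha_\omega$. With (1), this yields $\mathbb E[\ln\alpha_\omega\mid J\subseteq W]\ge\rho\ln\alpha$. A second use of Jensen's inequality finishes the proof. □

**Lemma 2** (Confidence). *Let $\theta'$ be a fresh sample from the posterior given $z$. With probability at least $1-\delta$, every $K$-local experiment $x$ satisfies*

$$d^2\big(P_\theta(\cdot|x),P_{\theta'}(\cdot|x)\big)\le\kappa\,v_t(x).$$

*Proof.* Let $1\le|J|\le K$. Write $\mu_u$ and $b(u)$ for the prior and posterior probabilities that $\theta_J=u$. Then

$$\Pr[\theta_J=u,\ \theta'_J=w]=\mathbb E\,b(u)b(w)\le\mathbb E\sqrt{b(u)b(w)}=\sqrt{\mu_u\mu_w}\,\alpha(u,w).$$

There are at most $n^K$ sets $J$, and $\sum_{u,w}\sqrt{\mu_u\mu_w}\le p^{-K}$. So, except with probability $(n/p)^Ke^{-KL}\le\delta$, every $J$ has $\alpha(\theta_J,\theta'_J)\ge e^{-KL}$.

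Now fix $x$ and $o$. Let $J=J(x,o)$ and $g(\theta_J)=\sqrt{P_\theta(o|x)}$. Take any $u\ne w$ with $\alpha(u,w)\ge e^{-KL}$. Under any belief $\tilde b$,

$$\mathrm{Var}_{\tilde b}(g)\ge\frac{\tilde b(u)\tilde b(w)}{\tilde b(u)+\tilde b(w)}\,(g(u)-g(w))^2.$$

Let $\tilde b$ be the thinned posterior for fixed $\omega$. The expectation of the fraction is

$$\sum\frac{\mu_u\tilde Q_u\cdot\mu_w\tilde Q_w}{\mu_u\tilde Q_u+\mu_w\tilde Q_w}\ \ge\ p^K\sum\frac{\tilde Q_u\tilde Q_w}{\tilde Q_u+\tilde Q_w}\ \ge\ \frac{p^K}{2}\,\alpha_\omega(u,w)^2.$$

The first step uses $\mu_u,\mu_w\ge p^K$, and the second is Cauchy–Schwarz.

We have $\Pr[J\subseteq W]\ge\rho^K$, and Lemma 1 gives $\mathbb E[\alpha_\omega^2\mid J\subseteq W]\ge e^{-K}$. Hence $o$ contributes at least $(g(u)-g(w))^2/\kappa$ to $v_t(x)$. Apply this with $(u,w)=(\theta_J,\theta'_J)$ whenever these differ, and sum over $o$. □

The next lemma is the usual information-gain argument (see Russo and Van Roy, 2016), applied to the thinned data.

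**Lemma 3** (Total variance). *For every fixed list, $v_t(x)$ is nonincreasing in $t$, and $\sum_{t=1}^Nv_{t-1}(x_t)\le\mathcal H$.*

*Proof.* The first claim is the law of total variance. For the second, fix $\omega$ and $t\in W'$. The information $I(\theta;\tilde o_t\mid\tilde o_{<t})$ is the expected divergence of the law of $\tilde o_t$ given $\theta$ from its predictive law. Since $\mathrm{KL}\ge d^2$ and the mean minimizes squared error,

$$I(\theta;\tilde o_t\mid\tilde o_{<t})\ge\mathbb E\sum_{o:\,J(x_t,o)\subseteq W}\mathrm{Var}\big(\sqrt{P_\theta(o|x_t)}\,\big|\,\tilde o_{<t}\big).$$

The left sides sum to at most $\mathrm{Ent}(\theta_W)$. Now average over $\omega$. The event $t\in W'$ is independent of $W$ and of the earlier time steps, so $\rho\sum_tv_{t-1}(x_t)\le\rho\mathcal H$. □

---

**Algorithm 1**: Thinned Variance Design

**Input**: $b_0$, a finite family $\mathcal X$ of $K$-local experiments, $\epsilon$, $\delta$

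1. Set $N\leftarrow\lceil\kappa\mathcal H/\epsilon^2\rceil$.
2. For $t=1,\dots,N$, choose $x_t\leftarrow\arg\max_{x\in\mathcal X}v_{t-1}(x)$.
3. Run $x_1,\dots,x_N$ and compute the posterior $b$ given their outcomes.
4. Return $b$ and a sample $\theta'\sim b$.

---

We can now state our central result.

**Theorem 1.** *For every finite family $\mathcal X$ of $K$-local experiments, Algorithm 1 uses*

$$N=\left\lceil\frac{2\mathcal H}{\epsilon^2}\Big(\frac{2e}{p}\ln\frac n{p\delta}\Big)^K\right\rceil=O\Big(\frac{n\log^K(n/\delta)}{\epsilon^2}\Big)$$

*trials. With probability at least $1-\delta$, it achieves $d(P_\theta(\cdot|x),P_{\theta'}(\cdot|x))\le\epsilon$ for all $x\in\mathcal X$ simultaneously.*

*Proof.* The list does not depend on the outcomes. By Lemma 3 and the greedy choice, $N\max_xv_N(x)\le\sum_tv_{t-1}(x_t)\le\mathcal H$. Apply Lemma 2. □

The bound does not depend on $|\mathcal X|$. In the noiseless case it has a simple reading. Every family of functions that each read $K$ of $n$ fair bits has a subfamily of size $O(n\log^Kn)$ from which all the others can be computed, on all but a $1/n$ fraction of inputs.

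We next apply Theorem 1 to RL. The remaining proofs in this section are in the Appendix.

**Theorem 2.** *Suppose the environment has depth $K$ with coverage $D$. Run Algorithm 1 on the experiments $x_\pi$, with accuracy $\epsilon/(4H^2\sqrt D)$ and failure probability $\delta\epsilon/(2H^2)$. This takes*

$$O\Big(\frac{nDH^4}{\epsilon^2}\log^K\frac{nH}{\epsilon\delta}\Big)$$

*episodes. With probability at least $1-\delta$, the resulting mean MDP gives the value of every policy to within $\epsilon$, for every reward function.*

Planning in this mean MDP therefore yields a $2\epsilon$-optimal policy. Neither $S$ nor $A$ appears in the bound.

For priors over deterministic worlds, Sorg et al. (2010, Lemma 6) obtain a bound proportional to $SA$, and observe that one sample may also resolve other pairs. The next theorem measures that effect. The agent does no thinning, and Algorithm 1 appears only in the analysis.

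**Theorem 3.** *Suppose all transitions are deterministic and the environment has depth $K$. Let $\beta\ge17H^2\sqrt{SA/(\epsilon\delta)}$. With probability at least $1-\delta$, the variance bonus agent is $\epsilon$-optimal in the true MDP in all but*

$$O\Big(\frac{nH^7}{\epsilon^2}\log^{K+2}(n\beta)\Big)$$

*episodes of an infinite run.*

As in the original analysis, $\beta$ is polynomially large. Here it enters the bound only through its logarithm.

These guarantees tolerate some dependence. If $\theta$ is really drawn from a law with density at most $C$ relative to $b_0$, the failure probability grows by a factor of at most $C$. Replacing $\delta$ by $\delta/C$ costs only a power of $\log C$. This covers, for instance, fair bits conditioned to have exactly $n/2$ ones.

Theorems 1–3 assume exact Bayesian computation, which can be expensive. Thinning also gives an algorithm that needs none.

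**Theorem 4.** *Suppose we are given $M$ binary experiments, each with a success probability $f_x(\theta)$ tabulated as a function of at most $K$ coordinates. A randomized algorithm running in time $\mathrm{poly}(n,M,1/\epsilon,\log(1/\delta))$ uses $\tilde O(n^{\lceil K/2\rceil}/\epsilon^4)$ trials and, with probability at least $1-\delta$, estimates every $f_x(\theta)$ to within $\epsilon$.*

For pairwise interactions this is near-linear sample complexity in polynomial time. For large $K$, some loss is probably necessary. If the functions form a pseudorandom generator, an efficient learner cannot predict those it has not sampled, and $K$-local generators with $n^{\Omega(K)}$ outputs are conjectured to exist (Applebaum and Lovett, 2016).

## 4 Comparison Methods

The guarantees for the variance bonus, for BOSS (Asmuth et al., 2009) and for EUBRL (Ma and Lee, 2025) all grow with the number of state–action pairs. Bounds for factored MDPs count local contexts instead (Osband and Van Roy, 2014), and here there can be $n^k$ of those.

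Posterior sampling follows an optimal policy for one sampled world in each episode (Osband et al., 2013). It is minimax optimal in tabular MDPs (Goo and Hong, 2026). Optimistic model selection follows an optimal policy for the best world consistent with the data. Section 5.2 shows that both can need $\tilde\Omega(n^k)$ episodes on our priors.

The same lower bound applies to any guarantee that holds for each $\theta$ separately. This includes those based on the eluder dimension (Wen and Van Roy, 2013) and the decision–estimation coefficient (Foster et al., 2021). Information-theoretic bounds do use the prior's entropy, multiplied by an information ratio (Russo and Van Roy, 2016; Hao and Lattimore, 2022). Their general bounds on that ratio scale with the number of pairs or with a linear dimension, and both can be of order $n^k$ here.

Theorem 1 is a Bayesian, nonlinear counterpart of the design theorem of Kiefer and Wolfowitz (1960). That theorem applies to local models only after lifting them to dimension $\Theta(n^K)$. The worst-case noiseless question is closely related to the non-redundancy of constraint satisfaction problems, which can be $\Theta(n^K)$ (Bessiere et al., 2020; Brakensiek and Guruswami, 2025). Brakensiek et al. (2025) study random scopes with worst-case assignments. We have arbitrary scopes with a random assignment.

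Thinning has several ancestors. Goemans and Vondrák (2006) sample at a lower rate to make rare monotone events common, and Dinitz and Krauthgamer (2011) use random vertex subsets to build fault-tolerant spanners. Abbe and Sandon (2023) amplify weak decoders by voting over nearly disjoint views, much as we do in Theorem 4. Lemma 1 requires no monotonicity, linearity or symmetry.

## 5 Lower Bounds

We use two environments, both with fair hidden bits. The first shows that Theorem 1 is tight. The second separates the variance bonus from the comparison methods.

### 5.1 Block Environment

Let $m=\lfloor\log_2n/(3K)\rfloor$. Form $G=\lfloor n/(Km)\rfloor$ disjoint blocks, each made of $K$ groups of $m$ bits. An experiment selects a block and one bit from each of its groups. It succeeds with probability $\frac12+3\epsilon$ if all $K$ bits are 1, and with probability $\frac12$ otherwise.

**Theorem 5.** *Let $\epsilon\le1/6$ and let $n$ be large. Suppose that some estimator, using a fixed list of trials, predicts all these experiments to Hellinger distance $\epsilon$ with probability at least $1/2$. Then the list has length $\Omega(n\log^Kn/\epsilon^2)$.*

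*Proof.* The two possible laws are at distance at least $3\epsilon$, so the estimator must identify the law of each experiment. Suppose $N\le Gm^K\ln n/(216\epsilon^2)$. Then at least half of the blocks contain an experiment that is run at most $\ln n/(108\epsilon^2)$ times.

In such a block, compare the all-zero configuration with the one that has ones exactly on this experiment's bits. Each has prior probability at least $n^{-1/3}$, and they differ in no other experiment. One trial has divergence at most $36\epsilon^2$, so the data laws have divergence at most $\frac13\ln n$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (the Bretagnolle–Huber inequality). So the Bayes error for the block is at least $\frac12n^{-2/3}$.

The blocks and their data are independent. The probability of success on all of them is therefore at most $(1-\frac12n^{-2/3})^{G/2}$, which tends to 0. □

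### 5.2 Vault Environment

Fix $k\ge2$ and let $\ell\ge2$. There are $k$ groups of $r=k\ell\,2^{\ell+2}$ objects. Object $i$ has hidden bits $\theta_{i,0},\dots,\theta_{i,\ell}$, so $n=kr(\ell+1)$. A *team* consists of one object from each group.

Each team has a corridor of $k\ell+2$ rooms, joined by $k\ell+1$ doors. The first $k\ell$ doors correspond to the team's objects $i$ and the indices $1\le j\le\ell$. Door $(i,j)$ is closed exactly when $\theta_{i,0}=\theta_{i,j}=1$. The last door is open exactly when $\theta_{i,0}=1$ for all $k$ objects.

The agent chooses a team and a room. It enters the first room directly, or a later room by a known, unrewarded *side path* of the appropriate length. It then moves forward and earns 1 in each room it visits. A closed door ends its earnings. The horizon is $H=k\ell+3=O(\log n)$, and the side paths give depth $k$.

Let $T=2^{k\ell-3}=\Omega\big((n/\log^2n)^k\big)$. Say that an agent *fails* if it earns at least 1 less than the optimum in each of its first $T$ episodes.

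**Theorem 6.** *In the Vault environment:*

*(a) If the side paths are removed, every agent fails with probability at least $3/4$ under the prior.*

*(b) With the side paths, posterior sampling, BOSS (resampling between episodes) and optimistic model selection each fail with probability at least $3/4$ under the prior.*

*(c) With the side paths, every agent fails with probability at least $3/4$ for some fixed $\theta$.*

*Proof.* Call an object *quiet* if all its doors $(i,j)$ are open. Call it *special* if, in addition, $\theta_{i,0}=1$. The full reward $k\ell+2$ is earned exactly when the agent enters the first room of a team of special objects. An object is special with probability $2^{-\ell-1}$. So such a team exists except with probability $ke^{-2k\ell}\le1/(8(T+1))$.

(a) Reveal which objects are quiet, and reveal all bits of the others. The quiet objects are then independently special with probability $1/(2^\ell+1)$. Until the first full reward, every observation is determined by what was revealed. Given this information and the agent's randomness, the sequence of teams tried until then is fixed. One of the first $T$ succeeds with probability at most $T2^{-k\ell}=1/8$. Adding the probability that no special team exists proves (a).

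(b) Each posterior sample has marginal law $b_0$. So, with probability at least $7/8$, the true world and the first $T$ samples all contain a special team. For BOSS, apply this to the first sample of each batch. On this event the planning model has value $k\ell+2$ in every episode, and the agent always enters a first room. The same holds for optimistic model selection, since the true world is consistent with the data. The agent then coincides with a version of itself that is forced to enter a first room. By the argument for (a), that version earns the full reward within $T$ episodes with probability at most $1/8$.

(c) Choose a team uniformly, set $\theta_{i,0}=1$ for its objects, and set all other bits to 0. These $r^k$ worlds differ only in which last door is open. Each episode tests at most one last door, so the agent finds the open one within $T$ episodes with probability at most $T/r^k\le1/4$. Some team attains this bound. □

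Table 1: Episodes that are not $1/2$-optimal in the Vault environment

| Method | Episodes |
|---|---|
| Any agent, worst-case $\theta$ | $\tilde\Omega(n^k)$ |
| Optimistic model selection | $\tilde\Omega(n^k)$ |
| Posterior sampling, BOSS | $\tilde\Omega(n^k)$ |
| Variance bonus (Theorem 3) | $\tilde O(n)$ |

The sampling methods ignore the side paths because these are almost never optimal in a sampled world. The variance bonus takes them because they are informative.

Part (a) shows that the depth condition cannot be dropped. Without side paths the depth is $K=k(\ell+1)$, and $T/n=2^{\Omega(K)}$. So an exponential dependence on $K$ is also necessary.

## 6 Conclusion

When transitions are local functions of independent hidden variables and the environment has bounded depth, the cost of exploration is governed by the number of hidden variables. The saving over the worst case can be a polynomial of any degree. In deterministic worlds, the variance bonus of Sorg, Singh and Lewis obtains this saving, while posterior sampling can miss it entirely.

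We have not optimized the powers of $H$. Our guarantee for stochastic worlds uses the thinned variance in place of the original bonus. We also do not know whether Theorem 1 extends to strongly dependent priors, such as all Bayesian networks whose conditional probabilities are at least $p$.

## A Technical Proofs

*Proof of Theorem 2.* Let $\epsilon_0$ and $\delta_0$ be the parameters passed to Algorithm 1. For joint laws $P$ and $Q$ of a pair $(Y,Y')$, the triangle inequality and data processing give

$$\mathbb E_{P_Y}d^2(P_{Y'|Y},Q_{Y'|Y})=d^2(P,\,P_YQ_{Y'|Y})\le\big(d(P,Q)+d(P_Y,Q_Y)\big)^2\le4d^2(P,Q).$$

Let $Y$ be the pair recorded by $x_{\pi'}$ at step $h$, and let $Y'$ be its successor. Both are blank if recording has stopped. On the event of Theorem 1, the right side is at most $4\epsilon_0^2$ for every $\pi'$. Definition 2 and Jensen's inequality then give, for all $\pi$ and $h$,

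$$\mathbb E^\pi_\theta\,\mathrm{TV}\big(P_\theta(\cdot|s_h,a_h),P_{\theta'}(\cdot|s_h,a_h)\big)\le2\sqrt D\,\epsilon_0.$$

By Markov's inequality, with probability at least $1-\delta$ over $(\theta,z)$, the event of Theorem 1 fails for at most a $\delta_0/\delta$ fraction of $\theta'\sim b$. Average over $\theta'$ and use the convexity of TV. The last display then holds with $P_b$ in place of $P_{\theta'}$, and with right side $2\sqrt D\epsilon_0+\delta_0/\delta=\epsilon/H^2$.

Coupling the two MDPs step by step shows that their trajectory laws under $\pi$ are within total variation $\epsilon/H$. Returns lie in $[0,H]$, so the values differ by at most $\epsilon$. □

*Proof of Theorem 3.* We compare the agent's information gain with that of a fixed design, in the style of greedy covering arguments (Golovin and Krause, 2011). We use Ville's inequality: a nonnegative supermartingale that starts at $c$ ever reaches $\lambda$ with probability at most $c/\lambda$.

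**Step 1: bonus and uncertainty.** Fix a belief $b$, and let $y(s,a)=1-\max_{s'}P_b(s'|s,a)$. Transitions are deterministic, so $\sigma_b^2(s,a)=1-\sum_{s'}P_b(s'|s,a)^2$. This lies between $y(s,a)$ and $2y(s,a)$.

The *modal MDP* sends each pair to a most probable successor. The trajectory of $\pi$ in it is the *modal path* of $\pi$. Let $U(\pi)$ be the largest value of $y$ on this path. Let $B(\pi)$ be the expected sum of $\sigma_b$ under $\pi$ in the mean MDP. Write $U^*$ and $B^*$ for their maxima over $\pi$.

Both in the mean MDP and under $b$, the policy $\pi$ leaves its modal path with probability at most $\min(1,HU(\pi))\le\sqrt{HU(\pi)}$. Hence

$$B(\pi)\le H\sqrt{2U(\pi)}+H\sqrt{HU(\pi)}\le3H^{3/2}\sqrt{U(\pi)}.\tag{2}$$

Follow a modal path attaining $U^*$ to its first pair with $y\ge U^*/(2H)$. The mean MDP reaches this pair with probability at least $1/2$, so

$$U^*\le8H(B^*)^2.\tag{3}$$

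The agent's policy $\pi_t$ is optimal for the modified reward, so

$$\beta B^*\le\beta B(\pi_t)+H.\tag{4}$$

Call episode $t$ *exploratory* if $\beta B(\pi_t)>\epsilon/2$. Let $\Theta$ be the reachable part of the true MDP, meaning the reachable pairs together with their successors.

**Step 2: the other episodes are $\epsilon$-optimal.** In a non-exploratory episode, (3) and (4) give

$$U^*\le32H^3/\beta^2\le\epsilon\delta/(9HSA).$$

By a union bound, the reachable part of the modal MDP equals $\Theta$ with posterior probability at least $1-\delta/9$.

Let $\Theta^\circ$ be this modal part in the first such episode. From then on, the posterior probability that $\Theta\ne\Theta^\circ$ is a martingale. So, except with probability $\delta/9+2\delta/9$, we have $\Theta=\Theta^\circ$ and this martingale stays below $1/2$. In that case the modal part equals $\Theta$ in every non-exploratory episode.

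In those episodes, every policy's value in the mean MDP is within $H^2U^*\le\epsilon/4$ of its true value, since $S\ge H$. The policy $\pi_t$ is $\epsilon/2$-optimal for the reward $R$ in the mean MDP. It is therefore $\epsilon$-optimal in the true MDP.

**Step 3: exploratory episodes are informative.** In an exploratory episode, (4) gives $B^*\le(3H/\epsilon)B(\pi_t)$. With (2) and (3),

$$U(\pi_t)\ge u_0:=\frac{\epsilon^2}{36\beta^2H^3},\qquad U^*\le\frac{648H^6}{\epsilon^2}\,U(\pi_t).\tag{5}$$

The modal path of $\pi_t$ has posterior probability at most $1-U(\pi_t)$. Any other trajectory contains a non-modal transition, and so has probability at most $1/2$. The trajectory therefore has entropy at least $U(\pi_t)/2$.

Write $\mathrm{Ent}_t$ for entropy under the posterior at the start of episode $t$, and let $\Phi_t=\mathrm{Ent}_t(\Theta)$. The trajectory is a function of $\Theta$. So $\Phi_t$ is a supermartingale, and in exploratory episodes

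$$\Phi_t\ge u_0/2,\qquad\mathbb E_t\Phi_{t+1}\le\Phi_t-U(\pi_t)/2.\tag{6}$$

**Step 4: comparison with the design.** Apply Theorem 1 to the experiments $x_\pi$, with accuracy 1 and failure probability

$$\delta_0=\Big(\frac{\delta u_0}{12n\ln(1/p)}\Big)^2.$$

Let $Z=(Z_1,\dots,Z_N)$ be the outcomes that this list would produce. They are functions of $\theta$, and $N=O(n\log^K(n\beta))$.

If two worlds have different reachable parts, some pair reachable in the first has a different successor in the second. By the depth condition, some $x_\pi$ has different outcomes in the two worlds, so its laws are at distance $\sqrt2>1$. Thus a posterior sample given $Z$ recovers $\Theta$ except with probability $\delta_0$. By Fano's inequality,

$$\mathrm{Ent}(\Theta|Z)\le2\sqrt{\delta_0}+\delta_0n\ln(1/p)\le\delta u_0/3.$$

The process $\mathrm{Ent}_t(\Theta|Z)$ is a nonnegative supermartingale. Except with probability $\delta/3$, it never exceeds $u_0$.

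Consider an exploratory episode with $\mathrm{Ent}_t(\Theta|Z)\le u_0$. Each possible value of $Z_j$ has prior probability at least $p^K$, so there are at most $p^{-K}$ values. Also, $Z_j$ differs from its value in the modal MDP with posterior probability at most $q=\min(1,HU^*)$, and $q\ge u_0$. Hence

$$\mathrm{Ent}_t(Z_j)\le q\ln(ep^{-K}/q)\le HU^*\Lambda,\qquad\text{where }\Lambda=\ln(ep^{-K}/u_0).$$

It follows that $\Phi_t\le NHU^*\Lambda+u_0\le2NHU^*\Lambda$. By (5) and (6),

$$\mathbb E_t\Phi_{t+1}\le(1-\gamma)\Phi_t,\qquad\text{where }\gamma=\frac{\epsilon^2}{2592\,NH^7\Lambda}.$$

Let $m_t$ count such episodes before $t$. Then $\Phi_t(1-\gamma)^{-m_t}$ is a nonnegative supermartingale that starts at no more than $\mathcal H$. Except with probability $\delta/3$, it never exceeds $3\mathcal H/\delta$. Every counted episode has $\Phi_t\ge u_0/2$, so there are at most

$$1+\frac1\gamma\ln\frac{6\mathcal H}{\delta u_0}=O\Big(\frac{nH^7}{\epsilon^2}\log^{K+2}(n\beta)\Big)$$

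of them. The three failure probabilities sum to $\delta$. □

*Proof of Theorem 4.* We use two published results. Write $X\bullet Y=\mathrm{tr}(XY)$.

- *Online matrix prediction* (Hazan et al., 2012, Section 3.1). Let $\mathcal K$ be the set of positive semidefinite $\tau\times\tau$ matrices with diagonal entries at most 1. Suppose each loss matrix $G_t$ is symmetric, and $G_t^2$ is diagonal with trace at most $c$. For $T\ge\tau\ln\tau$, a polynomial-time online algorithm chooses $X_t\in\mathcal K$ so that $\sum_{t\le T}G_t\bullet(X_t-X)\le2\sqrt{cT\tau\ln\tau}$ for all $X\in\mathcal K$.
- *Read-$r$ families* (Gavinsky et al., 2015, Theorem 1.1). Suppose $m$ indicators are functions of independent variables, and each variable affects at most $r$ of them. Their average exceeds its mean by at least $\lambda$ with probability at most $e^{-2\lambda^2m/r}$.

**An online predictor.** Let $\phi(\theta)$ list the indicators of all events $\theta_I=u$ with $|I|\le\lceil K/2\rceil$. Its length is $\tau=O(n^{\lceil K/2\rceil})$, and $\phi\phi^\top\in\mathcal K$. Splitting the scope $J_x$ of $x$ in two gives $f_x(\theta)=F_x\bullet\phi\phi^\top$. Here $F_x$ is an average of $O(1)$ matrices, each a bounded multiple of some $E_{ij}+E_{ji}$, where $E_{ij}$ is a matrix unit.

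After a trial of $x_t$ with outcome $o_t\in\{0,1\}$, let $\hat F_t$ be a uniformly random term of this average, and set $G_t=(F_{x_t}\bullet X_t-o_t)\hat F_t$. Then $G_t^2$ is diagonal with bounded trace. Given $\theta$ and the past, $G_t\bullet(X_t-\phi\phi^\top)$ has mean $(F_{x_t}\bullet X_t-f_{x_t}(\theta))^2$.

Let $\mathrm{err}_t(x)=\mathbb E(F_x\bullet X_t-f_x(\theta))^2$, averaged over the prior and all noise. For every fixed list, the first result gives $\sum_{t\le T}\mathrm{err}_t(x_t)=O(\sqrt{T\tau\ln\tau})$.

**A weak predictor inside $W$.** Fix a set $W$ of coordinates, and let $\eta=p^K\epsilon^2/12$. Build a list using only experiments with $J_x\subseteq W$. At step $t$, estimate $\mathrm{err}_t(x)$ for each of them to within $\eta$, by simulation from the prior. Stop if all estimates are at most $2\eta$. Otherwise, append the experiment with the largest estimate.

Every appended experiment has $\mathrm{err}_t(x_t)>\eta$, so the list has length $O(\tau\ln\tau/\eta^2)$. At the end, $\mathrm{err}_t(x)\le3\eta$ whenever $J_x\subseteq W$.

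Now run this list in the true world. Conditional on any value of $\theta_{J_x}$, the final prediction of $f_x$ errs by more than $\epsilon$ with probability at most $3\eta/(p^K\epsilon^2)=1/4$. The prediction depends only on $\theta_W$ and on this run's own noise.

**Voting.** Let $\rho=1/(32\ln(3M/\delta))$. Draw $m=\lceil C\rho^{-K-1}\ln(3nM/\delta)\rceil$ independent sets $W$ at rate $\rho$, for a large constant $C$. Build and run a weak predictor for each. Polynomially many simulations make all the estimates above accurate, except with probability $\delta/3$.

By Chernoff bounds, the following holds for all $x$ except with probability $\delta/3$. The number $m_x$ of sets containing $J_x$ is at least $m\rho^{|J_x|}/2$, and each coordinate outside $J_x$ lies in at most $2m\rho^{|J_x|+1}\le4\rho m_x$ of those sets.

Output the median of the $m_x$ predictions of $f_x$. Condition on the sets, the lists and $\theta_{J_x}$. The error indicators then have means at most $1/4$, and each remaining independent variable affects at most $4\rho m_x$ of them. By the second result, at least half of the predictions err with probability at most $e^{-1/(32\rho)}=\delta/(3M)$. A union bound over $x$ proves correctness. The total number of trials is $O(m\tau\ln\tau/\eta^2)=\tilde O(n^{\lceil K/2\rceil}/\epsilon^4)$. □
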